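\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,tabularx,enumerate}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\htau}{\widehat{\tau}}

\title{The price of the Bonferroni step in conformal inference\\ for individual treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When neither potential outcome of a unit is observed, a conformal interval for its individual treatment effect (ITE) is commonly obtained by subtracting two counterfactual intervals, each calibrated at half the error level. At the 90\% level the result is infinite unless each arm has 19 calibration units comparable to the query, a requirement that binds once calibration is localized. We show that the union bound behind this requirement is not sharp, even when the potential outcomes may be arbitrarily dependent. If the half-width is the largest score of $n_1$ treated units plus the largest score of $n_0$ controls, the worst-case miscoverage is exactly $1/(n_1+1)+1/(n_0+1)-1/(n_1+n_0+1)$, so 14 units per arm suffice. For a contrast of $m$ potential outcomes with $n$ units per arm, the worst-case coverage is within $6/n$ of $m^{-1/n}$, so the Bonferroni factor $m$ is replaced by $\log m$. With the $k$th largest scores, the worst-case miscoverage has order $\min\{1,(km^{1-1/k}+\log m)/n\}$. We also compute the smallest worst-case miscoverage of any bounded interval: a bounded 90\% ITE interval exists with 10 units per arm and does not exist with 9. The guarantees carry over to kernel-localized calibration.
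\end{abstract}

\noindent\textbf{Keywords:} Conformal prediction, individual treatment effect, localized calibration, union bound, dependence uncertainty, order statistics.

\section{Introduction}
\label{sec:intro}

Prediction of the individual treatment effect $\tau_q=Y_q(1)-Y_q(0)$ of a new unit $q$ usually proceeds one arm at a time. Treated units calibrate an interval for $Y_q(1)$, controls calibrate an interval for $Y_q(0)$, and the second is subtracted from the first \citep{kivaranovic2020,lei2021}. No unit reveals both outcomes, so their dependence is unknown, and the two error probabilities are added.

With a large calibration set, halving the error level only moves a quantile. With a small one it decides whether there is an interval at all. \citet{delbianco2026} calibrate each arm on a kernel neighborhood of the query and observe that a finite out-of-sample interval then needs a kernel mass of $2/\alpha-1$ per arm. This is 19 at $\alpha=0.1$, against 9 when one of the two outcomes is observed. Their bandwidth rule is built around this condition, and in their main simulation $4.7\%$ of the out-of-sample intervals are still infinite. They suggest reading such an interval as a report that comparable units are too few. We ask how many are really needed, both for that interval and for any interval.

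Our starting point is that the union bound ignores two things. An excess in one arm can be absorbed by spare width in the other. Moreover, the two thresholds are random and independent, whereas the joint law of the potential outcomes is fixed before they are drawn, so it cannot be least favorable for all their values at once. We measure what these two facts are worth, with no restriction on the outcome distributions or on their dependence.

We obtain four results.
\begin{enumerate}[(1)]
\item The exact worst-case miscoverage of the ITE interval built from the largest score of each arm, for all sample sizes (Theorem~\ref{thm:two}). About a quarter of the units demanded by the union bound are unnecessary.
\item For contrasts of $m$ arms, the worst-case miscoverage up to an additive $6/n$ when maxima are used (Theorem~\ref{thm:many}), and up to a universal factor for every order statistic (Theorem~\ref{thm:rank}). The number of units needed per arm is logarithmic in $m$, where the union bound makes it linear.
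\item The exact minimax miscoverage over all procedures that return a bounded interval, for arms of equal size (Theorem~\ref{thm:exist}).
\item A transfer of these guarantees to a fixed query under kernel localization (Corollary~\ref{cor:local}), with a rule that applies them.
\end{enumerate}
Table~\ref{tab:contrib} records the origin of each ingredient.

\begin{table}[t]
\footnotesize\centering
\caption{Ingredients of the analysis and their origin.}\label{tab:contrib}
\begin{tabularx}{\textwidth}{XXX}
\toprule
Component & Source & Role here\\
\midrule
Subtraction of counterfactual intervals & \citet{kivaranovic2020}; \citet{lei2021} & Object of study\\
Localization error; existence condition & \citet{delbianco2026} & Error used unchanged; condition weakened\\
Rejection sampling of calibration units & \citet{park2022} & Used unchanged\\
Truncated excesses over a threshold & \citet{embrechts2006} & First step of Lemma~\ref{lem:level}\\
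Largest of several conformal thresholds & \citet{yang2026} & Shown minimax in Theorem~\ref{thm:exist}\\
Worst case of a sum of sample quantiles & --- & New: Theorems~\ref{thm:two}--\ref{thm:rank}\\
\bottomrule
\end{tabularx}
\end{table}

After a review of earlier work in Section~\ref{sec:related}, Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:sum} studies the usual interval and Section~\ref{sec:exist} studies arbitrary ones. Section~\ref{sec:impl} returns to localization, and Section~\ref{sec:discussion} lists what remains open. The Appendix contains the proofs.

\section{Related work}
\label{sec:related}

\subsection{Conformal intervals for ITEs}
\citet{lei2021} give the Bonferroni construction for new units, together with nested constructions whose exact version also adds two error levels. Its conservativeness on particular distributions is well documented. Our question concerns the least favorable distribution. \citet{zhang2025} describe valid ITE intervals when both marginal laws are known. \citet{tao2026} prove that validity under ignorability and overlap alone forces infinite expected length. Without covariates, their argument uses the event that one arm is empty. Theorem~\ref{thm:exist} conditions on the arm sizes and gives the exact limit for every common size. For the subtracted interval under unrestricted dependence, we know of no earlier finite-sample guarantee better than the union bound.

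\subsection{Localized and multi-source calibration}
Kernel-localized conformal prediction was developed by \citet{guan2023} and \citet{hore2025}, and \citet{conrad2026} and \citet{min2026} bound its conditional coverage error. These papers treat one response, so no combination step arises. \citet{delbianco2026} localize each arm and combine the arms by the union bound. \citet{yang2026} aggregate conformal $p$-values from several sources by their maximum, which covers a draw from any one source. The interval of Theorem~\ref{thm:exist} uses a threshold of this kind, but it must control one draw from every arm simultaneously.

\subsection{Sums with unknown dependence}
For known marginals and a fixed threshold, the largest tail probability of a sum of two variables was found by \citet{makarov1981} and \citet{ruschendorf1982}, and \citet{fan2010} applied it to treatment effects. For more summands see \citet{embrechts2006} and \citet{blanchet2020}. In that theory the coupling is tailored to the threshold, and the union bound for a sum of population quantiles cannot be improved uniformly over the marginals. Our threshold is a sum of sample quantiles, and the improvement comes from its randomness.

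\section{Setup and targets}
\label{sec:setup}

\subsection{Potential outcomes and the neighbors of the query}

There are $m\ge2$ treatment arms. Units $(X_i,T_i,(Y_i(t))_t)$ are independent and identically distributed, and we observe $(X_i,T_i,Y_i)$.

\begin{assumption}[Identification]\label{ass:id}
$Y_i=Y_i(T_i)$, the potential outcomes are independent of $T_i$ given $X_i$, and $\Prob(T_i=t\mid X_i)>0$ almost surely for each $t$.
\end{assumption}

The query is an independent unit with covariate value $x_q$ and no observed outcome. The target is a contrast $\tau_q=\sum_tc_tY_q(t)$ with fixed nonzero coefficients. The ITE has $m=2$, $c_1=1$ and $c_0=-1$. A unit-level main effect or interaction in a $2^d$ factorial design has $m=2^d$.

We condition throughout on a training fold, which supplies regressions $\hmu_t$ and a kernel with $0\le K(x,x_q)\le K(x_q,x_q)=1$. A calibration unit of arm $t$ has score $|c_t|\,|Y_i-\hmu_t(X_i)|$. For the query put
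\[
V_t=|c_t|\,|Y_q(t)-\hmu_t(x_q)|,\qquad S=\sum_tV_t,\qquad \htau_q=\sum_tc_t\hmu_t(x_q).
\]
Then $|\tau_q-\htau_q|\le S$, with equality when the terms $c_t\{Y_q(t)-\hmu_t(x_q)\}$ share a sign. The worst-case miscoverage of $[\htau_q\pm R]$, for a half-width $R$ computed from the calibration scores, is therefore the worst-case value of $\Prob(S>R)$.

Retain each calibration unit independently with probability $K(X_i,x_q)$, and call the retained units \emph{neighbors}. For a kernel with values in $\{0,1\}$ this involves no randomization. Let $n_t$ be the number of neighbors in arm $t$, let $Q_t$ be their $k$th largest score, and let $M_t$ be their largest score. The conformal interval for arm $t$ at error level $\alpha/m$ uses $k=\lfloor\alpha(n_t+1)/m\rfloor$ and is infinite if $k=0$. Combining the arms gives the half-width $\sum_tQ_t$. The widest finite interval of this form has half-width $\sum_tM_t$, so its coverage decides how many neighbors the construction needs.

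\subsection{Worst-case miscoverage}

We first treat neighbors whose scores have the same laws as those of the query. Section~\ref{sec:impl} removes this restriction.

\begin{definition}[Homogeneous model]\label{def:model}
The vector $(V_t)_t$ has an arbitrary law on $[0,\infty)^m$. Arm $t$ supplies a fixed number $n_t\ge1$ of scores with the law of $V_t$. All these scores are independent of each other and of $(V_t)_t$. Taking suprema over the law of $(V_t)_t$, set
\[
\beta(n_1,n_0)=\sup\Prob(V_1+V_0>M_1+M_0)
\]
for two arms, and, for $m$ arms of common size $n$ and $1\le k\le n$,
\[
\beta_{m,k}(n)=\sup\Prob\Bigl(S>\sum_tQ_t\Bigr).
\]
\end{definition}

The union bound gives
\begin{equation}\label{eq:union}
\beta(n_1,n_0)\le\frac1{n_1+1}+\frac1{n_0+1},\qquad \beta_{m,k}(n)\le\frac{km}{n+1}.
\end{equation}

\section{Combining counterfactual intervals}
\label{sec:sum}

\subsection{Two arms}

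\begin{theorem}[Exact miscoverage of the ITE interval]\label{thm:two}
For all $n_1,n_0\ge1$,
\[
\beta(n_1,n_0)=\frac1{n_1+1}+\frac1{n_0+1}-\frac1{n_1+n_0+1}.
\]
\end{theorem}

The correction to \eqref{eq:union} is the miscoverage of a single maximum over $n_1+n_0$ units. It is of first order: $\beta(n,n)\sim3/(2n)$, whereas the union bound is about $2/n$. The supremum is approached by bounded scores with $V_1=V_0$. The upper bound follows from a deterministic count (Lemma~\ref{lem:count}) of the ways in which $n_1+n_0+1$ units can be given the roles of query, treated and control so that the interval misses.

\subsection{Many arms}

With more arms the gain is no longer a constant factor.

\begin{theorem}[Logarithmic cost of multiplicity]\label{thm:many}
Let $m\ge2$ and $n\ge1$.
\begin{enumerate}[(i)]
\item \textup{(Sum of maxima.)}
\[
1-m^{-1/n}\ \le\ \beta_{m,1}(n)\ \le\ 1-m^{-1/n}+\frac6n\ \le\ \frac{\log m+6}{n}.
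\]
\item \textup{(Inflated sum.)} For every $\gamma>1$ and every law of $(V_t)_t$,
\[
\Prob\Bigl(S>\gamma\sum_tM_t\Bigr)\le\frac{\log\{\gamma/(\gamma-1)\}+6}{n}.
\]
\end{enumerate}
\end{theorem}

Fix $\alpha$ and let $m\to\infty$. By part (i), the smallest arm size at which the sum of maxima is valid is
\[
n=\frac{\log m}{\log\{1/(1-\alpha)\}}+O(1),
\]
while \eqref{eq:union} asks for $m/\alpha-1$. By part (ii), widening the interval by any fixed percentage removes the dependence on $m$ altogether.

The next result covers every order statistic.

\begin{theorem}[All ranks]\label{thm:rank}
Let $m\ge2$, $1\le k\le n$, and $\Lambda=km^{1-1/k}+\log m$. Then
\[
\frac18\min\Bigl\{1,\frac\Lambda n\Bigr\}\ \le\ \beta_{m,k}(n)\ \le\ \frac{16\Lambda}{n}.
\]
\end{theorem}

Thus multiplicity costs a factor of order $\log m$ for the largest score, $m^{1/2}$ for the second largest, and $m^{2/3}$ for the third. The factor $m$ has the right order only once $k$ is at least of order $\log m$.

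\begin{remark}[Where the union bound cannot be improved]\label{rem:sharp}
The gain belongs to a fixed contrast. It does not extend to simultaneous coverage of the potential outcomes, since independent continuous scores satisfy $V_t\le M_t$ for all $t$ with probability $\{n/(n+1)\}^m$. It also disappears when neighbors are plentiful. If $m$ is fixed, $n\to\infty$ and $k/n\to\alpha/m$, then \eqref{eq:union} and \eqref{eq:spike} give $\beta_{m,k}(n)\to\alpha$.
\end{remark}

\section{When a bounded interval exists}
\label{sec:exist}

We now allow any procedure. Call a procedure \emph{bounded} if it maps the outcomes of $n$ neighbors per arm, and possibly an independent random seed, to an interval with finite endpoints. As in Definition~\ref{def:model}, the outcomes of arm $t$ are independent draws from the law of $Y_q(t)$, and the joint law of $(Y_q(t))_t$ is arbitrary.

\begin{theorem}[Minimax miscoverage of bounded intervals]\label{thm:exist}
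The smallest worst-case miscoverage of $\tau_q$ over all bounded procedures is
\[
\alpha^*_m(n)=\frac{1}{n+1/m}\Bigl\{1-\Bigl(1-\frac1m\Bigr)^{mn+1}\Bigr\}.
\]
It is attained by $[\htau_q\pm m\max_tM_t]$.
\end{theorem}

With one missing outcome the corresponding value is $1/(n+1)$. With two it is $1/(n+1/2)$, up to an exponentially small term. As far as existence is concerned, the second missing outcome costs half a neighbor per arm, and $n\ge1/\alpha$ suffices for any number of arms. The price is length: $m\max_tM_t$ can be $m$ times as large as $\sum_tM_t$. Theorems~\ref{thm:two} and \ref{thm:many} show when this enlargement can be avoided. Table~\ref{tab:sizes} compares the requirements for the ITE.

\begin{table}[t]
\footnotesize\centering
\caption{Smallest common number of neighbors per arm for a finite ITE interval, computed from the exact formulas.}\label{tab:sizes}
\begin{tabular}{lcccc}
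\toprule
 & $\alpha=0.20$ & $\alpha=0.10$ & $\alpha=0.05$ & $\alpha=0.01$\\
\midrule
Sum of maxima, certified by the union bound & 9 & 19 & 39 & 199\\
Sum of maxima, exact (Theorem~\ref{thm:two}) & 7 & 14 & 29 & 149\\
Best bounded procedure (Theorem~\ref{thm:exist}) & 5 & 10 & 20 & 100\\
One missing outcome, for comparison & 4 & 9 & 19 & 99\\
\bottomrule
\end{tabular}
\end{table}

\section{Implementation}
\label{sec:impl}

\subsection{Coverage at the query}

Let $G_{t,x}$ be the distribution function of the arm-$t$ score given $X=x$. Let $P_h^{(t)}$ have density proportional to $K(\cdot,x_q)$ with respect to the law of $X$ given $T=t$. The localization error of \citet{delbianco2026} is
\[
\varepsilon_t=\int\sup_s|G_{t,x}(s)-G_{t,x_q}(s)|\,dP_h^{(t)}(x).
\]

\begin{corollary}[Localized intervals]\label{cor:local}
Suppose Assumption~\ref{ass:id} holds, and condition on the counts $n_t\ge1$. Let $R$ be a function of the neighbors' scores such that $\Prob(S>R)\le\alpha$ throughout the homogeneous model with these counts. Then
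\[
\Prob\bigl(\tau_q\in[\htau_q\pm R]\mid X_q=x_q\bigr)\ \ge\ 1-\alpha-\sum_t\varepsilon_t.
\]
\end{corollary}

For two arms this is the guarantee of Corollary~1(b) of \citet{delbianco2026}, now available from fewer neighbors. Extra neighbors can only increase $Q_t$ and $M_t$, so the upper bounds of Theorems~\ref{thm:many}--\ref{thm:exist} apply to unequal arms with $n=\min_tn_t$.

\begin{remark}[Kernel mass in place of counts]
For half-widths based on maxima, the random retention step can be dropped. Condition on the calibration covariates and treatments. Put $w_i=K(X_i,x_q)$, let $W_t\ge1$ be the total weight of arm $t$, and let $M_t$ be the largest score among its units of positive weight. Since $w_i\le1$, the weighted arithmetic--geometric mean inequality gives, with $i$ ranging over these units,
\[
\Prob(M_t\le s)\le\prod_iG_{t,X_i}(s)^{w_i}\le\Bigl\{\sum_i\frac{w_i}{W_t}G_{t,X_i}(s)\Bigr\}^{\lfloor W_t\rfloor}.
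\]
So $M_t$ stochastically dominates the maximum of $\lfloor W_t\rfloor$ independent draws from the weighted mixture. The proof of Corollary~\ref{cor:local} then applies with $n_t=\lfloor W_t\rfloor$ and with $\varepsilon_t$ replaced by $\sum_i(w_i/W_t)\sup_s|G_{t,X_i}(s)-G_{t,x_q}(s)|$. In this sense the entries of Table~\ref{tab:sizes} are also sufficient kernel masses.
\end{remark}

\subsection{Algorithm}

For an out-of-sample ITE at error level $\alpha$, the results combine as follows.
\begin{enumerate}[1.]
\item Fit $\hmu_0$, $\hmu_1$ and $K$ on the training fold, and draw the neighbors of $x_q$ from the calibration fold.
\item If $\min(n_1,n_0)\ge2/\alpha-1$, report the Bonferroni interval of the neighbors.
\item Otherwise, if both arms are nonempty and $\beta(n_1,n_0)\le\alpha$, report $[\htau_q\pm(M_1+M_0)]$.
\item Otherwise, if $\min(n_1,n_0)\ge1/\alpha-1/2$, report $[\htau_q\pm2\max(M_1,M_0)]$.
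\item Otherwise report $\R$.
\end{enumerate}
The branch depends only on the counts, so the coverage at $x_q$ is at least $1-\alpha-\varepsilon_1-\varepsilon_0$. For a kernel with values in $\{0,1\}$, the output equals the interval of \citet{delbianco2026} whenever that interval is finite, and steps 3 and 4 replace infinite intervals by finite ones.

\section{Discussion}
\label{sec:discussion}

We asked whether an infinite out-of-sample interval reflects a lack of comparable units. At the 90\% level with equal arms, it does when there are at most 9 neighbors per arm. From 10 to 13 a valid bounded interval exists, and from 14 to 18 the sum of the arm maxima is already valid. With many arms the union bound overstates the requirement by a factor of order $m/\log m$.

The results have three limitations. They concern coverage and finiteness, and an interval based on maxima can be long under heavy tails. The optimality statements are conditional on the numbers of neighbors. Finally, we have not found the exact value of $\beta_{m,k}(n)$ in general. For $k=1$ we conjecture that the example of Lemma~\ref{lem:lower} is always least favorable, that is,
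\[
\beta_{m,1}(n)=1-\prod_{j=1}^m\frac{jn}{jn+1}.
\]
Theorem~\ref{thm:two} proves this for $m=2$, and the proof of Theorem~\ref{thm:many} shows that it is correct to within $6/n$ for every $m$.

\appendix
\section{Proofs}

We use the following fact twice. Let $T$ and $R$ be independent real variables, let $\pi(s)=\Prob(T\ge s)$, and suppose that $\Prob(R<s)\le\Psi(\pi(s))$ for all $s$, with $\Psi$ nonincreasing. Since $\Prob(\pi(T)\le u)\le u$ for all $u\in[0,1]$,
\begin{equation}\label{eq:integrate}
\Prob(T>R)\le\E\,\Psi(\pi(T))\le\int_0^1\Psi(u)\,du.
\end{equation}
We write $F_t^{-1}$ for the left-continuous quantile function of $V_t$. For $\ell\in(0,1)$, the quantile $r_t=F_t^{-1}(1-\ell)$ satisfies $\Prob(V_t>r_t)\le\ell$ and $\Prob(V_t<r_t)\le1-\ell$.

\begin{lemma}[Counting misses]\label{lem:count}
Let $a,b\ge0$ be integers and $N=a+b+1$. Let $(x_i,y_i)\in\R^2$ and $s_i=x_i+y_i$ for $i=1,\dots,N$. An \emph{assignment} $(i;A,B)$ is a partition of $\{1,\dots,N\}$ into a query $i$ and sets with $|A|=a$ and $|B|=b$. It is a \emph{miss} if
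\[
s_i>\max_{l\in A}x_l+\max_{l\in B}y_l,\qquad\text{where }\max\emptyset=-\infty.
\]
The number of misses is at most
\[
f(a,b)=\binom{a+b}{a-1}+\binom{a+b}{a}+\binom{a+b}{a+1}.
\]
\end{lemma}

\begin{proof}
We use induction on $a+b$. If $a=0$ or $b=0$, there are only $N=f(a,b)$ assignments. Let $a,b\ge1$ and $C=\binom{a+b}a$. Pascal's rule gives
\[
f(a,b)=f(a-1,b)+f(a,b-1),\qquad C\le\min\{f(a-1,b),f(a,b-1)\}.
\]
For an index $j$, let $\nu_*(j)$, $\nu_A(j)$ and $\nu_B(j)$ count the misses in which $j$ is the query, lies in $A$, and lies in $B$. There are $C$ assignments with query $j$, so $\nu_*(j)\le C$. Deleting $j$ from $A$ or from $B$ turns a miss into a miss for the other $N-1$ points, so by induction $\nu_A(j)\le f(a-1,b)$ and $\nu_B(j)\le f(a,b-1)$. It therefore suffices to find one index $j$ with
\begin{equation}\label{eq:three}
\nu_*(j)=0,\quad\text{or}\quad\nu_*(j)+\nu_A(j)\le C,\quad\text{or}\quad\nu_*(j)+\nu_B(j)\le C.
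\end{equation}

Let $r$ minimize $s_r$. If $\nu_*(r)=0$ we are done. Otherwise some $(r;A_0,B_0)$ is a miss, and we can choose $\xi\ne x_r$ with
\[
\max_{l\in A_0}x_l<\xi<s_r-\max_{l\in B_0}y_l.
\]
Subtract $\xi$ from every $x_i$ and $s_r-\xi$ from every $y_i$. This does not change the set of misses. Now $s_i\ge0$ for all $i$, $x_i<0$ on $A_0$, $y_i<0$ on $B_0$, and $x_r=-y_r\ne0$. The problem is symmetric under exchanging $(x,a)$ with $(y,b)$, so we may assume $x_r<0$. Put $U=A_0\cup\{r\}$ and $D=B_0$. Then $|U|=a+1$, $|D|=b$, and
\[
y_i>s_i\ge0\quad(i\in U),\qquad x_i>s_i\ge0\quad(i\in D).
\]
Let $h_i=y_i$ on $U$ and $h_i=x_i$ on $D$, and let $j$ maximize $h_j$. Then $h_j>s_i$ for every $i$.

\emph{Case 1: $j\in D$.} If $j\in A$, then $B$ contains an index of $U$, because $|D\setminus\{j\}|<b$. Hence $\max_Ax+\max_By>x_j=h_j$, and the assignment is not a miss. So $\nu_A(j)=0$, and \eqref{eq:three} holds.

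\emph{Case 2: $j\in U$.} Consider a miss $(i;A,B)$ with $j\in B$. If $A$ contained an index of $D$, we would have $\max_Ax+\max_By>y_j=h_j>s_i$. Hence $A=U\setminus\{j\}$ and $i\in D$, so the miss is determined by $i$. Fix $l\in U\setminus\{j\}$, which is possible since $a\ge1$. The miss gives $x_i>s_i>x_l+y_j$, and therefore
\[
x_i+y_l>s_l+y_j\ge y_j>s_j.
\]
Consequently
\[
\bigl(j;\ (U\setminus\{j,l\})\cup\{i\},\ (D\setminus\{i\})\cup\{l\}\bigr)
\]
is an assignment with query $j$ that is not a miss. Different $i$ give different assignments, so $\nu_B(j)\le C-\nu_*(j)$, and \eqref{eq:three} holds.
\end{proof}

\begin{lemma}[An unfavorable law]\label{lem:lower}
Let the $B_t$ be independent, with $B_t$ the minimum of $n_t$ independent uniform variables on $(0,1)$. Then $\sup\Prob(S>\sum_tM_t)\ge\E\max_tB_t$.
\end{lemma}

\begin{proof}
Take $V_t=1-U^p$ for all $t$, with one uniform variable $U$ and $p>0$. Then $M_t=1-B_t^p$, and $S>\sum_tM_t$ exactly when $mU^p<\sum_tB_t^p$. This holds if $U<m^{-1/p}\max_tB_t$, an event of probability $m^{-1/p}\,\E\max_tB_t$. Let $p\to\infty$.
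\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Draw $N=n_1+n_0+1$ independent copies of $(V_1,V_0)$. Use one as the query, the first coordinates of $n_1$ others as treated scores, and the second coordinates of the rest as control scores. This realizes the homogeneous model, whichever of the $N\binom{n_1+n_0}{n_1}$ assignments is used. Averaging over assignments and applying Lemma~\ref{lem:count}, the miscoverage is at most
\[
\frac{f(n_1,n_0)}{N\binom{n_1+n_0}{n_1}}=\frac1N\Bigl(\frac{n_1}{n_0+1}+1+\frac{n_0}{n_1+1}\Bigr)=\frac1{n_0+1}+\frac1{n_1+1}-\frac1N.
\]
The last expression equals $\E B_0+\E B_1-\E\min(B_1,B_0)=\E\max(B_1,B_0)$, so Lemma~\ref{lem:lower} gives equality.
\end{proof}

\begin{lemma}[A fixed level]\label{lem:level}
Let all arms have size $n$. Let $s\in\R$, $\pi=\Prob(S\ge s)$, and $\pi/2\le\ell<\pi$. With $r_t=F_t^{-1}(1-\ell)$,
\[
\Prob\Bigl(\sum_t\max(M_t,r_t)<s\Bigr)\le4e^{-n(\pi-\ell)}.
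\]
\end{lemma}

\begin{proof}
Put $d=s-\sum_tr_t$. If $d\le0$ the event is empty, so let $d>0$ and define
\[
Z_t=\min\{1,(V_t-r_t)_+/d\},\qquad Z_t^*=\min\{1,(M_t-r_t)_+/d\}.
\]
If $S\ge s$ then $\sum_tZ_t\ge1$, so $\sum_t\E Z_t\ge\pi$. Since $\Prob(Z_t>0)\le\ell$, there is a variable $H_t\in[0,1]$ with $\Prob(Z_t>z)=\ell\,\Prob(H_t>z)$ for all $z\ge0$. Thus $\sum_t\E H_t\ge\pi/\ell$.

Let $\lambda=n\ell$. As $Z_t^*$ is the maximum of $n$ independent copies of $Z_t$, we have $\Prob(Z_t^*\le z)\le\exp\{-\lambda\Prob(H_t>z)\}$. By H\"older's inequality, the functional $\varphi\mapsto\log\int_0^\infty\lambda e^{-\lambda z}e^{\varphi(z)}dz$ is convex. Jensen's inequality therefore gives
\[
\log\E e^{-\lambda Z_t^*}=\log\int_0^\infty\lambda e^{-\lambda z}\,\Prob(Z_t^*\le z)\,dz\le\E\,g(H_t),
\]
where
\[
g(h)=\log\int_0^\infty\lambda e^{-\lambda z}e^{-\lambda\ind\{h>z\}}dz=\log\{e^{-\lambda}+(1-e^{-\lambda})e^{-\lambda h}\}.
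\]
The function $g$ is convex and $g(0)=0$, so $g(h)\le hg(1)$ on $[0,1]$. Also $g(1)\le\min\{0,\log2-\lambda\}$. The event in the lemma implies $\sum_tZ_t^*<1$, and the $Z_t^*$ are independent. By Markov's inequality its probability is at most
\[
e^\lambda\prod_t\E e^{-\lambda Z_t^*}\le\exp\{\lambda+(\pi/\ell)g(1)\}\le2^{\pi/\ell}e^{-n(\pi-\ell)}\le4e^{-n(\pi-\ell)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
\emph{Lower bound.} In Lemma~\ref{lem:lower} the variables $(1-B_t)^n$ are independent and uniform, so their minimum has mean $1/(m+1)$. By Jensen's inequality, $\E\min_t(1-B_t)\le(m+1)^{-1/n}\le m^{-1/n}$.

\emph{Upper bounds.} For part (i) set $\gamma=1$ and $\kappa=m$. For part (ii) set $\kappa=\gamma/(\gamma-1)$. We claim that for $\ell\in(0,1)$ and $r_t=F_t^{-1}(1-\ell)$,
\begin{equation}\label{eq:floor}
\Prob\Bigl(\gamma\sum_tM_t<\sum_t\max(M_t,r_t)\Bigr)\le\kappa(1-\ell)^n.
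\end{equation}
For $\gamma=1$ this follows from $\Prob(M_t<r_t)\le(1-\ell)^n$. For $\gamma>1$, let $\Delta=\sum_t(r_t-M_t)_+$ and $\bar r=\sum_tr_t$. Scores are nonnegative, so $\E\Delta\le\bar r(1-\ell)^n$. Since $\sum_tM_t=\sum_t\max(M_t,r_t)-\Delta$, the event in \eqref{eq:floor} implies $\Delta>\bar r/\kappa$. This is impossible if $\bar r=0$, and otherwise Markov's inequality gives the claim.

Put $\ell_0=1-\kappa^{-1/n}$. Fix $s$ with $\pi=\Prob(S\ge s)>\ell_0$ and take $\ell=(\pi+\ell_0)/2$, so that $\pi/2\le\ell<\pi$. Then
\[
\kappa(1-\ell)^n=\Bigl(1-\frac{\ell-\ell_0}{1-\ell_0}\Bigr)^n\le e^{-n(\pi-\ell_0)/2}.
\]
Together with \eqref{eq:floor} and Lemma~\ref{lem:level}, this yields
\[
\Prob\Bigl(\gamma\sum_tM_t<s\Bigr)\le\min\{1,5e^{-n(\pi-\ell_0)/2}\}.
\]
The same inequality is trivial when $\pi\le\ell_0$. By \eqref{eq:integrate},
\[
\Prob\Bigl(S>\gamma\sum_tM_t\Bigr)\le\ell_0+\frac{2\log5+2}{n}\le\ell_0+\frac6n.
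\]
Finally, $\ell_0\le(\log\kappa)/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
\emph{Lower bound.} Let $V_t=U^{-p}\ind\{J=t\}$, where $U$ is uniform on $(0,1)$ and $J$ is an independent, uniformly chosen arm. Given $U=u$, we have $S>\sum_tQ_t$ if every arm has fewer than $k$ scores that are at least $u^{-p}/m$. Each score is that large with probability $\min(1,m^{1/p}u)/m$. Letting $p\to\infty$,
\begin{equation}\label{eq:spike}
\beta_{m,k}(n)\ge\int_0^1\Prob\{\Bin(n,u/m)<k\}^m\,du.
\end{equation}
Put $u_0=km^{1-1/k}/(en)$. The integrand is at least $1-m\binom nk(u/m)^k\ge1-(u/u_0)^k$, which is at least $1-u/u_0$ for $u\le u_0$. Hence $\beta_{m,k}(n)\ge\frac12\min(1,u_0)$. Moreover $Q_t\le M_t$, so Theorem~\ref{thm:many} gives $\beta_{m,k}(n)\ge1-m^{-1/n}\ge\frac12\min\{1,(\log m)/n\}$. Therefore $\min(1,\Lambda/n)\le(2e+2)\beta_{m,k}(n)\le8\beta_{m,k}(n)$.

\emph{Upper bound.} Set
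\[
\ell=\frac{2k\log2+4\log m}{n},\quad p_1=\frac kn,\quad p_0=p_1m^{-1/k},\quad c=2\max\{p_1m^{1-1/k},\ell\}.
\]
If $\ell\ge1$ then $16\Lambda/n\ge1$, so assume $\ell<1$. Generate each calibration score of arm $t$ as $F_t^{-1}(1-U)$ with its own uniform variable $U$. Then $Q_t=F_t^{-1}(1-B_t)$, where $B_t$ is now the $k$th smallest of $n$ uniforms. Let $r_t=F_t^{-1}(1-\ell)$.

First consider the event $\max_tB_t>\ell$. Given the calibration data, the union bound shows that a miss has probability at most $\sum_tB_t\le m\max_tB_t$. With $B\sim\mathrm{Beta}(k,n+1-k)$, this event contributes at most
\begin{equation}\label{eq:far}
m^2\,\E[B\ind\{B>\ell\}]=\frac{m^2k}{n+1}\Prob\{\Bin(n+1,\ell)\le k\}\le\frac{m^2k}{n}2^ke^{-n\ell/2}=\frac kn,
\end{equation}
where we applied Markov's inequality to $2^{-\Bin(n+1,\ell)}$.

On the complementary event $Q_t\ge r_t$ for all $t$. Put $Z_t=(V_t-r_t)_+$, $Z_t^*=(Q_t-r_t)_+$ and $\Sigma=\sum_tZ_t^*$. A miss then implies $\sum_tZ_t>\Sigma$. Define the random nondecreasing functions
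\[
\phi_t(0)=0,\qquad \phi_t(z)=\frac{z}{\max(z,\Sigma-Z_t^*)}\quad(z>0).
\]
If $\sum_tZ_t>\Sigma$, every denominator in $\sum_t\phi_t(Z_t)$ is at most $\sum_tZ_t$, so $\sum_t\phi_t(Z_t)\ge1$. On the other hand $\max(Z_t^*,\Sigma-Z_t^*)\ge\Sigma/2$, so $\sum_t\phi_t(Z_t^*)\le2$ always.

To compare these two sums, let $\psi(p)=\Prob\{\Bin(n,p)\ge k\}$. We claim that
\begin{equation}\label{eq:psi}
p\le p_0+c\,\psi(p)\qquad(0\le p\le\ell).
\end{equation}
This is trivial for $p\le p_0$. A binomial mean that is an integer is also a median \citep{jogdeo1968}, so $\psi(p_1)\ge1/2$, which settles $p_1\le p\le\ell$. The ratio $\psi(p)/p^k=k\binom nk\int_0^1v^{k-1}(1-pv)^{n-k}dv$ is nonincreasing. For $p_0\le p\le p_1$ it follows that $p/\psi(p)\le2p_1(p_1/p)^{k-1}\le2p_1m^{1-1/k}\le c$, which proves \eqref{eq:psi}.

The function $\phi_t$ depends only on the calibration scores of the other arms. Condition on them. For $v\in(0,1)$, the set $I=\{w:\phi_t((w-r_t)_+)>v\}$ is an upper half-line contained in $(r_t,\infty)$. Thus $p=\Prob(V_t\in I)\le\ell$ and $\Prob(Q_t\in I)=\psi(p)$. Integrating \eqref{eq:psi} over $v$ and removing the conditioning gives $\E\phi_t(Z_t)\le p_0+c\,\E\phi_t(Z_t^*)$. Summing over $t$, we get $\Prob(\sum_tZ_t>\Sigma)\le mp_0+2c$. With \eqref{eq:far},
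\[
\beta_{m,k}(n)\le\frac kn+mp_0+2c\le\frac{(2+8\log2)\,km^{1-1/k}+16\log m}{n}\le\frac{16\Lambda}n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Note that $\alpha_m^*(n)=\int_0^1(1-u/m)^{mn}du$.

\emph{Upper bound.} Let $T=\max_tV_t$ and $M=\max_tM_t$. If $S>mM$ then $T>M$. Since $\Prob(T\ge s)\le\sum_t\Prob(V_t\ge s)$, the arithmetic--geometric mean inequality gives
\[
\Prob(M<s)=\prod_t\{1-\Prob(V_t\ge s)\}^n\le\{1-\Prob(T\ge s)/m\}^{mn}.
\]
Now apply \eqref{eq:integrate}.

\emph{Lower bound.} Fix a bounded procedure, $\eta\in(0,1)$ and an integer $L\ge1$. Consider outcomes of the form $Y(t)=\hmu_t(x_q)+V_t/c_t$ with $V_t\ge0$. Then the scores determine the data, and $\tau_q=\htau_q+S$. Choose $0=a_0<a_1<\dots<a_L$ recursively so that, on each data set with all scores in $\{a_0,\dots,a_{j-1}\}$, the upper endpoint of the interval is below $\htau_q+a_j$ with probability at least $1-\eta$ over the seed. This is possible because there are finitely many such data sets and the endpoint is finite.

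Let $V_t=a_I\ind\{J=t\}$, with $I$ uniform on $\{1,\dots,L\}$ and $J$ an independent, uniformly chosen arm. If the query has $I=j$, then $\tau_q=\htau_q+a_j$. Each of the $mn$ calibration scores is independently at least $a_j$ with probability $(L-j+1)/(Lm)$. The miscoverage is therefore at least
\[
\frac{1-\eta}{L}\sum_{j=1}^L\Bigl(1-\frac{L-j+1}{Lm}\Bigr)^{mn},
\]
which tends to $\alpha_m^*(n)$ as $L\to\infty$ and $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Given the treatments and the retention indicators, the neighbors are independent, and those of arm $t$ have covariates with law $P_h^{(t)}$. By Assumption~\ref{ass:id}, their scores have distribution function $\bar G_t=\int G_{t,x}\,dP_h^{(t)}(x)$. This function satisfies $G_{t,x_q}\ge\bar G_t-\varepsilon_t$.

Using extra randomization at atoms, write the query's scores as $V_t=G_{t,x_q}^{-1}(U_t)$, where each $U_t$ is uniform and the vector $(U_t)_t$ is independent of the calibration data. Define $\widetilde V_t=\bar G_t^{-1}((U_t+\varepsilon_t)\bmod1)$. The vector $(\widetilde V_t)_t$ has marginals $\bar G_t$, so together with the neighbors it follows the homogeneous model. Hence $\Prob(\sum_t\widetilde V_t>R)\le\alpha$. If $U_t<1-\varepsilon_t$, then
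\[
G_{t,x_q}(\widetilde V_t)\ge\bar G_t(\widetilde V_t)-\varepsilon_t\ge U_t,
\]
and so $V_t\le\widetilde V_t$. Thus $|\tau_q-\htau_q|\le S\le\sum_t\widetilde V_t$ outside an event of probability at most $\sum_t\varepsilon_t$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Blanchet et al.(2020)]{blanchet2020}
Blanchet, J., Lam, H., Liu, Y. and Wang, R. (2020). Convolution bounds on quantile aggregation. arXiv:2007.09320.

\bibitem[Conrad et al.(2026)]{conrad2026}
Conrad, A., Isaev, R., Belomestny, D., Moulines, E. and Samsonov, S. (2026). Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206.

\bibitem[Delbianco and Tohm\'e(2026)]{delbianco2026}
Delbianco, F. and Tohm\'e, F. (2026). Localized conformal inference for individual treatment effects. arXiv:2608.09612.

\bibitem[Embrechts and Puccetti(2006)]{embrechts2006}
Embrechts, P. and Puccetti, G. (2006). Bounds for functions of dependent risks. \emph{Finance and Stochastics} 10, 341--352.

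\bibitem[Fan and Park(2010)]{fan2010}
Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. \emph{Econometric Theory} 26, 931--951.

\bibitem[Guan(2023)]{guan2023}
Guan, L. (2023). Localized conformal prediction: a generalized inference framework for conformal prediction. \emph{Biometrika} 110, 33--50.

\bibitem[Hore and Barber(2025)]{hore2025}
Hore, R. and Barber, R. F. (2025). Conformal prediction with local weights: randomization enables robust guarantees. \emph{Journal of the Royal Statistical Society, Series B} 87, 549--578.

\bibitem[Jogdeo and Samuels(1968)]{jogdeo1968}
Jogdeo, K. and Samuels, S. M. (1968). Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. \emph{Annals of Mathematical Statistics} 39, 1191--1195.

\bibitem[Kivaranovic et al.(2020)]{kivaranovic2020}
Kivaranovic, D., Ristl, R., Posch, M. and Leeb, H. (2020). Conformal prediction intervals for the individual treatment effect. arXiv:2006.01474.

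\bibitem[Lei and Cand\`es(2021)]{lei2021}
Lei, L. and Cand\`es, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. \emph{Journal of the Royal Statistical Society, Series B} 83, 911--938.

\bibitem[Makarov(1981)]{makarov1981}
Makarov, G. D. (1981). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. \emph{Theory of Probability and Its Applications} 26, 803--806.

\bibitem[Min et al.(2026)]{min2026}
Min, Y., Peng, L. and Zou, C. (2026). A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602.

\bibitem[Park et al.(2022)]{park2022}
Park, S., Dobriban, E., Lee, I. and Bastani, O. (2022). PAC prediction sets under covariate shift. \emph{International Conference on Learning Representations}.

\bibitem[R\"uschendorf(1982)]{ruschendorf1982}
R\"uschendorf, L. (1982). Random variables with maximum sums. \emph{Advances in Applied Probability} 14, 623--632.

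\bibitem[Tao et al.(2026)]{tao2026}
Tao, C., Zhou, Z. and Yang, Y. (2026). Impossibility of distribution-free predictive inference for individual treatment effects. arXiv:2605.05051.

\bibitem[Yang and Jin(2026)]{yang2026}
Yang, Y. and Jin, Y. (2026). Multi-distribution robust conformal prediction. arXiv:2601.02998.

\bibitem[Zhang and Richardson(2025)]{zhang2025}
Zhang, Z. and Richardson, T. S. (2025). Individual treatment effect: prediction intervals and sharp bounds. arXiv:2506.07469.

\end{thebibliography}
\end{document}
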